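# The Price of Replacing Inference with K Linear Classifiers in Cost-Sensitive Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic classifier chain adapts to an evaluation criterion by running inference on each test instance. The condensed filter tree of Li and Lin (2014) does without inference and predicts with $K$ binary classifiers, one per label. We determine how much this can cost when the labels follow a chain model and the classifiers are linear and optimally chosen. The worst-case ratio to the Bayes risk, over all $K$, is exactly $2$ for the Hamming, F1 and Accuracy costs, and exactly $3/2$ for the $0/1$ loss. These lower bounds hold for every predictor with convex decision regions. For the Rank loss, on models whose label sets are never empty or full, the ratio lies between $\Omega(K/\log^2K)$ and $K$. We also study trees with $LK$ layers, one direction per layer, and arbitrary thresholds and leaves. Their worst-case ratio is $1+2^{-\Theta(L)}$ for the Hamming, F1 and Accuracy costs. For the Rank loss, under the same restriction on label sets, $\Theta(K\log K)$ layers are necessary and sufficient for a bounded ratio.

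## 1. Introduction

In cost-sensitive multi-label classification, the learner is given the criterion by which its predicted label sets will be judged. It can use this knowledge at two different times. The probabilistic classifier chain (PCC) of Dembczyński et al. (2010) first fits a model of the labels, and consults the criterion during prediction through an inference rule. The condensed filter tree (CFT) of Li and Lin (2014) consults the criterion during training. It places the $2^K$ label vectors on the leaves of a tree in binary order (*proper ordering*), and lets the nodes of each layer share one classifier (the *$K$-classifier trick*). A prediction then takes $K$ binary decisions.

Li and Lin compare PCC with logistic regression against CFT with linear classifiers, and find the two competitive. Both methods have the same number of parameters. This raises a question that the regret bound for CFT leaves open, because that bound is stated in terms of the regrets of the nodes. If the model of PCC is correct, how close to the Bayes risk can the best $K$ linear classifiers come? The answer limits every possible improvement to the training of CFT.

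In this paper, we answer the question for the five criteria in their experiments and for the $0/1$ loss. For the Hamming, F1, Accuracy and composite costs, the worst-case ratio is exactly $2$. The upper bound is a form of a classical sampling argument, and its random chain ignores the criterion. We show that cost-sensitive training cannot improve on it in the worst case, even with any encoding and a separate classifier at every node. For the $0/1$ loss, sampling at half the temperature does better, and its ratio $3/2$ is optimal.

The Rank loss behaves differently. We construct a logistic model on which a properly ordered tree with separate linear classifiers has risk $O(\log^2K)$, while the $K$-classifier trick forces risk $\Omega(K)$. This gap is optimal up to the logarithmic factor among models whose label sets are never empty or full.

Finally, Li and Lin introduce their trick as a compromise between one classifier and $2^K-1$ classifiers. We ask how many layer classifiers are needed when node thresholds and leaves may be chosen freely. For ratio $1+\varepsilon$ under the first four costs, uniformly in $K$, the answer is $\Theta(\log(1/\varepsilon))$ per label. For a bounded ratio under the Rank loss, with the same restriction on label sets, it is $\Theta(\log K)$ per label.

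All results concern the population risk of the best predictor in a class. The lower bounds are worst-case constructions with large weights, and those of Section 4 use features of exponential range.

## 2. Problem Setup

An instance is $\mathbf x\in\mathbb R^d$, and we identify a label vector $\mathbf y\in\{0,1\}^K$ with a subset of $\{1,\dots,K\}$. For a prediction $\mathbf a$, let $\mathrm{FP}=|\mathbf a\setminus\mathbf y|$, $\mathrm{FN}=|\mathbf y\setminus\mathbf a|$ and $H=\mathrm{FP}+\mathrm{FN}$. We turn each score into a cost $C(\mathbf y,\mathbf a)$ by subtracting it from one. With $0/0=0$, the Hamming, F1, Accuracy and $0/1$ costs are
$$\frac HK,\qquad \frac{H}{|\mathbf y|+|\mathbf a|},\qquad \frac{H}{|\mathbf y\cup\mathbf a|},\qquad [\![H>0]\!].$$
The composite cost is the F1 cost plus five times the Hamming cost. The Rank loss is
$$\sum_{i\in\mathbf y,\ j\notin\mathbf y}\frac{1-\mathbf a[i]+\mathbf a[j]}2=\frac{(K-|\mathbf y|)\,\mathrm{FN}+|\mathbf y|\,\mathrm{FP}}2 .$$
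The risk of a predictor $h$ is $R(h)=E\,C(\mathbf y,h(\mathbf x))$, and $R^*$ is the Bayes risk. We write $\log$ for the logarithm to base two.

**Chain Models.** In a *chain model*, $\mathbf x$ has an arbitrary distribution and
$$P(\mathbf y[k]=1\mid\mathbf x,\mathbf y_{<k})=g_k(\mathbf w_k\cdot\mathbf x+\mathbf u_k\cdot\mathbf y_{<k}+b_k),$$
where each link $g_k\colon\mathbb R\to[0,1]$ is nondecreasing. The model is *logistic* if every link is $\sigma(z)=1/(1+e^{-z})$. It is *nondegenerate* if $1\le|\mathbf y|\le K-1$ almost surely, as happens when one label is constantly $1$ and another constantly $0$.

Our examples have finitely many instances and use *sharp* labels. Such a label is on with probability $1$, $p$ or $0$ according to whether an affine form $\ell(\mathbf x,\mathbf y_{<k})$ is positive, zero or negative. Constants, coins and threshold gates are special cases. The logistic rule $\sigma(\tau\ell+\beta)$ tends to this rule as $\tau\to\infty$ and then $\sigma(\beta)\to p$. Since costs are bounded, risks converge uniformly over all predictors. Every strict risk inequality that we prove with a uniform margin for sharp labels therefore holds for a logistic model too.

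**Predictors.** A *linear test* is the indicator of an open or closed halfspace, or a constant. We consider four kinds of predictors.

- A *linear chain* computes $\hat{\mathbf y}[k]$ by a linear test of $(\mathbf x,\hat{\mathbf y}_{<k})$. With linear base learners, CFT and the classifier chain of Read et al. (2009) both output linear chains.
- An *encoded tree* is a binary decision tree in which each label vector occupies at most one leaf.
- A *convex predictor* has a convex region $h^{-1}(\mathbf a)$ for every $\mathbf a$. Linear chains and encoded trees of linear tests are convex. So are label powerset and structured SVM predictors with scores affine in $\mathbf x$ and a fixed order for breaking ties.
- An *$L$-fold shared tree* has $LK$ layers. All tests on layer $j$ compare the same projection $\mathbf v_j\cdot\mathbf x$ with a threshold, which may depend arbitrarily on the node. The leaves carry arbitrary label vectors, with repetition allowed. This class contains every ensemble of $L$ linear chains, with any label orders and any voting rule.

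Earlier worst-case analyses of chains concern particular decoding rules. Dembczyński et al. (2012) show that greedy decoding of the true conditionals can have $0/1$ regret approaching $1/2$. Waegeman et al. (2014) bound the F1 regret of rules designed for other losses. Search-based inference (Kumar et al., 2013; Poggi & Read, 2026) improves on greedy decoding by examining several paths. These works do not determine what one path can achieve after all its classifiers have been retrained.

Other work limits different resources. Daniely et al. (2012) compare linear trees with linear multiclass predictors. Zhang (2026a; 2026b) proves quadratic and exponential lower bounds on the dimension of calibrated convex surrogates for F1 and Accuracy, respectively, with no model assumed for the labels. Read and Hollmén (2015) observe that labels in a chain can act as hidden units, a possibility that our lower bounds must allow for.

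The table summarizes our bounds on the worst-case value of $\inf_hR(h)/R^*$. The first two rows take the worst case over $K$ as well.

| Criterion | Linear chains | $L$-fold shared trees |
|---|---|---|
| Hamming, F1, Accuracy, composite | $2$ | $1+2^{-\Theta(L)}$ |
| $0/1$ | $3/2$ | at most $1+O(2^{-L/2})$ |
| Rank, nondegenerate models | $\Omega(K/\log^2K)$ to $K$ | $K/(2^{O(L)}\log^2K)$ to $O(1+K/2^L)$ |

## 3. Tree Model with K Classifiers

We first obtain good linear chains from the model, and then show that the resulting constants cannot be improved.

**Frozen Noise.** Draw $U_1,\dots,U_K$ independently and uniformly from $[0,1]$, once for all instances, and set
$$\hat{\mathbf y}[k]=[\![\,g_k(\mathbf w_k\cdot\mathbf x+\mathbf u_k\cdot\hat{\mathbf y}_{<k}+b_k)>U_k\,]\!].\tag{1}$$
For fixed $U$, this is a linear chain, because the links are nondecreasing. In a logistic model, only the biases have changed. For fixed $\mathbf x$ and random $U$, the prediction is an independent sample from $P(\cdot\mid\mathbf x)$. By averaging, a bound on the risk of such a sample holds for some linear chain.

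Fixing the random numbers of a sampler is a standard device (see Ng & Jordan, 2000), and the factor $2$ for an independent sample goes back to Cover and Hart (1967).

**Euclidean Costs.** Call $C$ *Euclidean* if $C(\mathbf y,\mathbf a)=\frac12\|\phi(\mathbf y)-\phi(\mathbf a)\|^2$ for some map $\phi$. The Hamming and $0/1$ costs are clearly Euclidean. The Accuracy and F1 scores are known to be positive semidefinite kernels with unit diagonal. Indeed, for nonempty sets, Accuracy is the probability that the two sets have the same first element in a random order (Broder, 1997), and F1 equals $2\int_0^1(\mathbf y\cdot\mathbf a)z^{|\mathbf y|+|\mathbf a|-1}dz$. The empty set receives its own orthogonal unit vector. Thus these two costs are Euclidean, and so is the composite cost.

For fixed $\mathbf x$, put $\mu=E\phi(\mathbf y)$ and $V=E\|\phi(\mathbf y)-\mu\|^2$. Then
$$E\,C(\mathbf y,\mathbf a)=\tfrac12\big(V+\|\mu-\phi(\mathbf a)\|^2\big).\tag{2}$$

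**Theorem 1.** *For every chain model, each of the following bounds is met by some linear chain $h$.*

*(a) $R(h)\le2R^*$ for any given Euclidean cost.*

*(b) $R(h)\le R^*+\frac14$ for the F1, Accuracy or $0/1$ cost.*

*(c) $R(h)\le\frac32R^*$ for the $0/1$ cost.*

*(d) $R(h)\le KR^*$ for the Rank loss, if the model is nondegenerate.*

*Proof.* Fix $\mathbf x$. An independent sample has expected cost $V$, and by (2) every prediction costs at least $V/2$. This proves (a).

In (b), we may take $\phi$ to have unit norm. The Bayes score $s$ is at most $\|\mu\|$, while the sample has expected score $\|\mu\|^2\ge s^2\ge s-\frac14$.

For (c), we use the rule of choosing in proportion to squares, known from mechanism design (Meir et al., 2012). Let
$$\psi(p)=\frac{p^2}{p^2+(1-p)^2},$$
and apply (1) with the links $\psi\circ g_k$. For a logistic model, this doubles every logit. Note that $\psi$ is increasing and $\psi(1-p)=1-\psi(p)$.

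Let a most likely label vector have conditional probabilities $p_1,\dots,p_K$, with product $p$. Put $o_k=(1-p_k)/p_k$ and $o=(1-p)/p$. Since $1+o=\prod_k(1+o_k)$, expanding the product gives
$$o^2=\Big(\sum_{I\ne\emptyset}\prod_{k\in I}o_k\Big)^2\ge\sum_{I\neq\emptyset}\prod_{k\in I}o_k^2=\prod_k(1+o_k^2)-1.$$
The chain therefore outputs that vector with probability $\prod_k(1+o_k^2)^{-1}\ge(1+o^2)^{-1}=\psi(p)$. Its expected cost is at most $1-p\psi(p)$. The Bayes cost is $1-p$, and
$$\tfrac32(1-p)-\big(1-p\psi(p)\big)=\frac{(1-p)(2p-1)^2}{2\,(p^2+(1-p)^2)}\ge0.$$

For (d), let $W_k=K-|\mathbf y|$ if $\mathbf y[k]=1$, and $W_k=-|\mathbf y|$ otherwise. In terms of positive and negative parts,
$$2\,\mathrm{Rank}(\mathbf y,\mathbf a)=\sum_k\big((1-\mathbf a[k])W_k^++\mathbf a[k]W_k^-\big),\qquad 1\le|W_k|\le K-1.\tag{3}$$
Fix $k$, and let $A=EW_k^+$, $B=EW_k^-$ and $p=P(W_k>0)$. The Bayes prediction contributes $\min(A,B)$ to the expectation of (3), and the sample contributes $(1-p)A+pB$. Since $p\le A$ and $B\le K-1$, the latter is at most $KA$. By symmetry, it is also at most $KB$. □

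**Random Witnesses.** A chain model may compute an answer with the help of a label whose position is random. Inference keeps the answer and discards that label. A tree needs a similar label in order to compute the answer, and has to pay for predicting it.

**Theorem 2.** *Let $\varepsilon>0$, and let $\mathcal H$ be a class of tests on $\mathbb R$ with finite VC dimension. There is a logistic model with $d=1$ on which every convex predictor, and every encoded tree with tests from $\mathcal H$, satisfies*
$$R(h)\ge(2-\varepsilon)R^*,\qquad R^*>0,$$
*for the Hamming, F1, Accuracy and composite costs. On another such model, these predictors satisfy $R(h)\ge R^*+\frac16-\varepsilon$ for the F1 and Accuracy costs.*

*Proof.* Fix positive integers $T$, $J\ge3$ and $S\ge5$. Let $x$ be uniform on $\{1,\dots,n\}$, and let $\alpha$ be a map from this set to $\{1,\dots,J\}$. We choose $n$ and $\alpha$ below.

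The first labels are the *witnesses* $(i,r)$, for $i\le n$ and $r\le S$, in lexicographic order. Witness $(i,r)$ is sharp, with
$$\ell=i-x-n\cdot(\text{number of earlier labels that are on}),\qquad p=\frac1{S-r+1}.$$
Exactly one witness is on, and it is uniform among $(x,1),\dots,(x,S)$. The remaining labels form groups $G_1,\dots,G_J$ of $T$ labels each. Every label of $G_j$ is the disjunction of the witnesses $(i,r)$ with $\alpha(i)=j$. Hence $\mathbf y$ consists of $G_{\alpha(x)}$ and one random witness. In particular, $R^*>0$.

Predicting $G_{\alpha(x)}$ gives Hamming, F1 and Accuracy costs
$$\frac1K,\qquad\frac1{2T+1},\qquad\frac1{T+1}.\tag{4}$$
We claim that any other prediction $\mathbf a$ has expected costs at least $1-4/S$ times
$$\frac2K,\qquad\frac1{T+1},\qquad\frac2{T+2}.\tag{5}$$
If $\mathbf a$ differs from $G_{\alpha(x)}$ in at most four labels, it misses the true witness with probability at least $1-4/S$. In that event, $H\ge2$ and $\mathrm{FN}\ge1$. The F1 and Accuracy costs are then at least $H/(2T+H)$ and $H/(T+H)$, which gives (5). If $\mathbf a$ differs in five or more labels, then $H\ge4$ always. The two costs are then at least $4/(2T+6)$ and $4/(T+5)$, which again gives (5).

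It remains to make the event $h(x)=G_{\alpha(x)}$ rare. To each predictor $h$ we attach a map $f\colon\{1,\dots,n\}\to\{1,\dots,J\}$ such that $f(x)=j$ whenever $h(x)=G_j$. For a convex predictor, $f$ can be taken piecewise constant with at most $J$ pieces. For an encoded tree, keep only the paths to the leaves $G_1,\dots,G_J$ and contract the nodes with one child. The result is a tree with at most $J-1$ tests, and it defines $f$. If none of these leaves occurs, take $f$ constant.

By Sauer's lemma, the number of possible maps $f$ is polynomial in $n$ for fixed $J$ and $\mathcal H$. By Hoeffding's inequality, a uniformly random $\alpha$ agrees with a fixed $f$ on more than $2n/J$ points with probability at most $e^{-2n/J^2}$. For large $n$, some $\alpha$ therefore agrees with every $f$ on at most $2n/J$ points.

With this $\alpha$, the risks of $h$ are at least $(1-2/J)(1-4/S)$ times (5), and the Bayes risks are at most (4). Taking $J$, $S$ and $T$ large proves the first claim, and the composite cost follows by addition. Taking $T=1$ and $J,S$ large proves the second. □

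**Crossing Lines.** For the $0/1$ loss, we use convex sets that cross. A convex predictor can give each crossing to only one of them.

**Theorem 3.** *For every $\varepsilon>0$, there is a logistic model with $d=2$ on which, under the $0/1$ loss, $|R^*-\frac12|\le\varepsilon$ and every convex predictor has $R(h)\ge\frac34-\varepsilon$.*

*Proof.* Let $\mathbf x$ be uniform on the $2n^2$ points $(2j+1,2i)$ and $(2j,2i+1)$, where $1\le i,j\le n$. Call them *row points* and *column points*, respectively.

The first label is a fair coin that selects a coordinate of $\mathbf x$. Each coordinate has a group of labels indexed by $v=2,\dots,2n+1$. Label $v$ is on when its coordinate is selected, that coordinate is at most $v$, and no earlier label of the group is on. These are threshold gates, and they record the value of the selected coordinate. The last $m$ labels are fair coins if the recorded value is odd, and are off otherwise.

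At a row point $(2j+1,2i)$, a vector $\mathbf a_i$ that depends only on $i$ has probability $\frac12$. At a column point $(2j,2i+1)$, a vector $\mathbf b_j$ has probability $\frac12$. All other vectors have probability at most $2^{-m-1}$. Thus $R^*=\frac12$.

Suppose that $h$ predicts $\mathbf a_i$ at $k$ row points of height $2i$. By convexity, it also predicts $\mathbf a_i$ at $k-1$ crossings $(2j,2i)$ between them. The same holds for columns. There are $n^2$ crossings, and the $2n$ vectors $\mathbf a_i,\mathbf b_j$ are distinct. Hence $h$ predicts the most likely vector at no more than $n^2+2n$ instances, and
$$1-R(h)\le\frac{n^2+2n}{4n^2}+2^{-m-1}.$$
Now take $n$ and $m$ large. □

Theorems 1 and 3 also show that the worst-case $0/1$ regret of the best linear chain is exactly $\frac14$.

## 4. Tree Model with More Classifiers

We next allow $L$ layers per label. The lower bounds of this section include the case $L=1$, and so they also settle the Rank loss for linear chains up to a logarithmic factor.

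**Sampling by Binary Search.** An ensemble of $L$ frozen chains provides $L$ samples. A shared tree of the same depth can provide exponentially many.

**Theorem 4.** *Let $L\ge1$ and $N=2^L-1$. For every chain model and every Euclidean cost, some $L$-fold shared tree has*
$$R(h)\le\big(1+6/\sqrt N\big)R^*.$$
*For every nondegenerate chain model and the Rank loss, some $L$-fold shared tree has*
$$R(h)\le\big(1+3\sqrt{K/N}+9K/N\big)R^*.$$

*Proof.* Run $N$ independent copies of (1) together. Once their first $k-1$ labels are known, each copy asks whether $\mathbf w_k\cdot\mathbf x$ lies in a known upper ray of $\mathbb R$. These $N$ rays are nested, so $L$ steps of binary search answer all $N$ questions. Every step uses the direction $\mathbf w_k$. After $LK$ layers, the leaf determines $N$ label vectors. For fixed $\mathbf x$, they are independent samples from $P(\cdot\mid\mathbf x)$. We label the leaf by a minimizer of their average cost.

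For a Euclidean cost, this minimizer $\hat{\mathbf a}$ has $\phi(\hat{\mathbf a})$ nearest to the sample mean $\hat\mu$. With $D=\min_{\mathbf a}\|\mu-\phi(\mathbf a)\|$, we have
$$\|\mu-\phi(\hat{\mathbf a})\|\le D+2\|\hat\mu-\mu\|,\qquad E\|\hat\mu-\mu\|^2=V/N.$$
By (2), twice the expected cost is at most
$$V+D^2+4D\sqrt{V/N}+4V/N\le\big(1+6/\sqrt N\big)(V+D^2).$$
Appendix A gives the corresponding calculation for the Rank loss. In both cases, we average over $\mathbf x$ and then fix the noise. □

**Hiding the Active Block.** A shared tree must choose its directions before it knows which features matter for an instance. The following distribution exploits this.

Fix integers $q$ and $c\le K/2$, and a set $\mathcal Z\subseteq\{1,\dots,q\}^c$. The vector $\mathbf x$ has $n=\lfloor K/(2c)\rfloor$ blocks of $c$ coordinates. One uniformly chosen block is *active* and holds a uniform element $\mathbf z$ of $\mathcal Z$. All other coordinates are independent and uniform on $\{q+1,\dots,q+\Lambda\}$, where $\Lambda=2^{LK+1}(2cq+1)$. The *background* consists of the index of the active block and these other coordinates. It is independent of $\mathbf z$.

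**Lemma 5.** *Let $h$ be an $L$-fold shared tree. With probability at least $\frac14$ over the background, $h$ takes at most $2^{8Lc}$ values as $\mathbf z$ ranges over $\mathcal Z$.*

*Proof.* Scale each nonzero direction so that $\|\mathbf v_j\|_\infty=1$. Assign layer $j$ to a block that contains a coordinate of weight $\pm1$. Since $n\ge K/(4c)$, at least half of the blocks receive at most $2LK/n\le8Lc$ layers.

Suppose that such a block is active, and consider a node on a layer assigned to another block. The active block contributes at most $cq$ in absolute value to the projection. The test at the node can therefore depend on $\mathbf z$ only if the contribution of the background lies within $cq$ of the threshold. One background coordinate has weight $\pm1$, so this has probability at most $(2cq+1)/\Lambda$.

There are fewer than $2^{LK}$ nodes. With probability at least $\frac12$, none of these tests depends on $\mathbf z$. The leaf is then determined by the answers on at most $8Lc$ layers. □

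The model is also limited to one test per coordinate. Its threshold is random, however, so the *distribution* of the test can reveal the coordinate exactly.

**Theorem 6.** *For every $L\ge1$ and all sufficiently large $K$, there is a logistic model on which every $L$-fold shared tree satisfies*
$$R(h)\ge\big(1+2^{-16L-8}\big)R^*,\qquad R^*>0,$$
*for the Hamming, F1, Accuracy and composite costs.*

*Proof.* Use the distribution above with $c=1$, $q=2^{8L+2}$ and $\mathcal Z=\{2,4,\dots,q\}$. The labels are, in order:

1. $\log q$ fair coins, which encode in binary a uniform $s\in\{1,\dots,q\}$;
2. the labels $[\![x_j\le s]\!]$ for $j\le n$, whose sum is $b=[\![z\le s]\!]$;
3. the labels $e_t=[\![t\le s]\!]$ for odd $t<q$;
4. sharp labels $f_t$ with $\ell=b-e_t$ and $p=\frac12$, for odd $t<q$;
5. constant $1$ labels, up to a total of $K$.

We have
$$P(f_t=1\mid\mathbf x)=\frac12+\frac{t-z}{2q}.$$
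The prediction that minimizes $EH$ turns on $f_t$ exactly when $t>z$. Any other pattern on the labels $f_t$ increases $EH$ by at least $1/q$. The $2^{8L+1}$ values of $z$ require distinct patterns. By Lemma 5, $h$ uses a wrong pattern with probability at least $\frac18$.

Given $\mathbf x$, at most $2q$ labels are random. The optimal value $H^*$ of $EH$ thus satisfies $0<H^*\le q$. Correct the predictions of $h$ on all labels that are not random given $\mathbf x$. This raises none of the four costs and leaves the labels $f_t$ unchanged. The corrected predictor still has $EH\ge H^*+1/(8q)$.

For corrected predictions, each of $|\mathbf y|$, $|\mathbf a|$ and $|\mathbf y\cup\mathbf a|$ is $K/2+O(q)$. Each cost therefore equals $(1+O(q/K))\,\kappa H/K$, where $\kappa$ depends only on the criterion. Hence
$$\frac{R(h)}{R^*}\ge\big(1-O(q/K)\big)\Big(1+\frac1{8q^2}\Big),$$
which exceeds $1+1/(16q^2)=1+2^{-16L-8}$ for large $K$. □

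**Rank Loss.** When $\mathbf y$ is sparse, the Rank loss charges about $K/2$ for a missed label and little for an extra one. A good prediction is then a short list containing every label that might be on. We arrange for such a list to exist, but to depend on the ordering of the coordinates in the active block. The next lemma shows that a fixed short list serves very few orderings. It combines random Cayley graphs (Alon & Roichman, 1994) with the expander-walk estimate of Ajtai et al. (1987), and is proved in Appendix B.

**Lemma 7.** *Let $0<\lambda\le\frac12$ and $M\ge2$, and let $c\ge4\lambda^{-2}\ln(4M)$ be even. There are $r_1,\dots,r_c\in\{0,\dots,M-1\}$ with the following property. For a uniformly random permutation $\mathbf z$ of $(1,\dots,c)$, put*
$$Z_s=\sum_{i:\,z_i\le s}r_i\bmod M,\qquad s=1,\dots,c.$$
*Then every $Q\subseteq\mathbb Z_M$ with $|Q|\le\lambda M$ satisfies*
$$P\big(Z_s\in Q\text{ for at least }c/2\text{ values of }s\big)\le8^c(2\lambda)^{c/4}.$$

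**Theorem 8.** *There is an absolute constant $\gamma$ with the following property. Let $L\ge1$ and $K\ge2$ satisfy $K\ge2^{\gamma L}\log^2K$. Then there are a logistic model and a properly ordered tree $h_0$, with a separate linear test at each node, such that under the Rank loss every $L$-fold shared tree $h$ has*
$$R(h)\ge\frac{K}{2^{\gamma L}\log^2K}\,R(h_0),\qquad R(h_0)\ge R^*>0.$$
*The same holds for a nondegenerate model that is logistic apart from two constant labels.*

*Proof.* Let $\lambda=2^{-32L-17}$, and let $c$ be the least power of two with $c\ge4\lambda^{-2}\ln(4K)$. Choose $\gamma$ so that $2^{\gamma L}\log^2K\ge5000c^2$ for all $L\ge1$ and $K\ge2$. In particular, $K\ge5000c^2$. Let $M$ be the power of two in $(K/8,K/4]$, and take $r_1,\dots,r_c$ from Lemma 7.

*The model.* Use the block distribution with $q=c$, and let $\mathcal Z$ be the set of permutations of $(1,\dots,c)$. Write $x_{j,i}$ for coordinate $i$ of block $j$. The labels are, in order:

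1. constant $0$ labels, enough to make the total $K$, and one constant $1$ label;
2. $\log c$ fair coins, which encode a uniform $s\in\{1,\dots,c\}$;
3. the $nc$ labels $b_{j,i}=[\![x_{j,i}\le s]\!]$;
4. the $\log(cM)$ binary digits of $\sum_{j,i}r_ib_{j,i}$, most significant first;
5. $M$ *answer labels*, one for each value of the last $\log M$ digits, and on exactly when that value occurs.

Each digit is a threshold gate of the sum and the preceding digits. Each answer label is a conjunction of digits and their negations. Exactly $s$ labels of the third kind are on, all in the active block, so the answer label that is on is $Z_s$.

Since $2+2\log c\le c$ and $\log M\le c$, we have $s\le|\mathbf y|\le3c$. Moreover, the set $Y(\mathbf x)$ of labels that can be on given $\mathbf x$ has at most $4c$ elements. The number of constant $0$ labels is at least $K-K/2-K/4-2c\ge K/8$. Since $s$ is random and the model is nondegenerate, $R^*>0$.

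*A good tree.* The tree $h_0$ uses the constant $0$ labels to read the instance. Its first $n$ layers test $x_{j,1}\le c$, and only the test for the active block $j$ succeeds. Then, for each $i$, it spends $c$ layers testing $x_{j,i}\le1,2,\dots$ until the first success, and outputs $0$ on the rest of those layers. This takes $n+c^2\le K/8$ layers and creates $c+1$ false positives. The tree now knows $Y(\mathbf x)$ and outputs it on the remaining layers. It has $\mathrm{FN}=0$ and $\mathrm{FP}\le6c$, so
$$R(h_0)\le9c^2.$$

*Shared trees.* Fix a background for which $h$ has at most $2^{8Lc}$ outputs. Call an output *short* if it contains at most $\lambda M$ answer labels. By Lemma 7 and a union bound, the probability over $\mathbf z$ that some short output contains $Z_s$ for at least half of the values of $s$ is at most
$$2^{8Lc}\,8^c\,(2\lambda)^{c/4}=2^{-c}\le\tfrac12.$$

Fix $\mathbf z$ outside this event. If $h(\mathbf x)$ is short, it misses the answer label with probability at least $\frac12$. Its expected loss is then at least $(K-3c)/4\ge K/8$.

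Otherwise, $\mathrm{FP}\ge\lambda M-1\ge\lambda M/2$, because $c\lambda\ge1$ and $M\ge2c$. Since $E|\mathbf y|\ge c/2$, the expected loss is at least $c\lambda M/8\ge K/64$.

Lemma 5 now gives $R(h)\ge\frac14\cdot\frac12\cdot\frac K{64}=\frac K{512}$. Hence $R(h)/R(h_0)\ge K/(4608c^2)$, which is strictly larger than the claimed factor. Finally, replace the sharp labels by logistic approximations. For the nondegenerate version, keep one constant label of each value. □

For $L=1$, Theorem 8 matches Theorem 1(d) up to a factor $O(\log^2K)$. For $L=o(\log K)$, the ratio remains $K^{1-o(1)}$, so an ensemble of that many linear chains does not close the gap. For $L=\lceil\log(K+1)\rceil$, Theorem 4 gives a shared tree with ratio at most $13$ on every nondegenerate model.

## 5. Conclusion

We have measured what is lost when inference in a correct chain model is replaced by $K$ linear decisions. The worst-case factor is $2$ for the Hamming, F1, Accuracy and composite costs, and $3/2$ for the $0/1$ loss. Neither a better training algorithm nor a different one-to-one encoding can lower these constants. For the Rank loss, sharing classifiers within layers can by itself cost a factor nearly linear in $K$. On nondegenerate models, $\Theta(K\log K)$ shared layers are necessary and sufficient to make that factor bounded.

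We have not optimized the constants in Section 4, and its lower bounds apply only to very large $K$. It remains open whether they hold for features of polynomial range, and what the worst-case Rank ratio is for a properly ordered tree without sharing.

## A. Proof of Theorem 4 for the Rank Loss

Fix $\mathbf x$ and a label. Let $W$ be its weight in (3), so that $1\le|W|\le K$, and let $W^{(1)},\dots,W^{(N)}$ be its weights in the $N$ samples. The leaf decides the label by the sign of $\Sigma=\sum_iW^{(i)}$.

Put $A=EW^+$ and $B=EW^-$. By symmetry, assume $\Delta=B-A>0$; if $\Delta=0$, both decisions are optimal. The Bayes prediction contributes $A$, and the excess is at most $\Delta\,P(\Sigma\ge0)$. We will use $A+B\ge1$ and $EW^2\le K(A+B)$.

Suppose first that $A\ge\frac14$. Chebyshev's inequality bounds the excess by
$$\min\Big\{\Delta,\ \frac{K(2A+\Delta)}{N\Delta}\Big\}\le\sqrt{\frac{2KA}N}+\frac KN\le A\Big(\sqrt{\frac{8K}N}+\frac{4K}N\Big).$$

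Suppose next that $A<\frac14$. Then $B>3A$, so $A+B\le2\Delta$. Let $t=1/(4K)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$Ee^{tW}\le1-t\Delta+2t^2K\Delta\le e^{-\Delta/(8K)}.$$
If $\Sigma\ge0$, the positive parts of the $N$ weights sum to at least $N/2$, and $e^{t\Sigma}\ge1$. Using $\Delta\le K$, we obtain
$$P(\Sigma\ge0)\le2\,E\big[W^+e^{tW}\big]\big(Ee^{tW}\big)^{N-1}\le2Ae^{3/8}e^{-N\Delta/(8K)}.$$
Since $\Delta e^{-N\Delta/(8K)}\le8K/(eN)$, the excess is at most $16e^{-5/8}AK/N\le9AK/N$.

In both cases, the excess is at most $A(3\sqrt{K/N}+9K/N)$. Summing over the labels completes the proof. □

## B. Proof of Lemma 7

Let $\omega$ be a primitive $M$-th root of unity, and choose the $r_i$ independently and uniformly. For $a\not\equiv0\pmod M$, Hoeffding's inequality for the real and imaginary parts gives
$$P\Big(\Big|\frac1c\sum_i\omega^{ar_i}\Big|>\lambda\Big)\le4e^{-c\lambda^2/4}\le\frac1M.$$
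We may therefore fix the $r_i$ so that all $M-1$ averages have modulus at most $\lambda$.

Consider the walk on $\mathbb Z_M$ that starts at $0$ and at each step adds $r_i$ for an independent uniform index $i$. Its transition matrix $\mathsf T$ is diagonal in the Fourier basis, and the averages above are its nontrivial eigenvalues. Let $\mathsf J$ be the projection onto constant vectors, and let $\Pi$ be the coordinate projection onto $Q$. For every $t\ge1$,
$$\|\Pi\mathsf T^t\Pi\|\le\|\Pi\mathsf J\Pi\|+\|\mathsf T^t-\mathsf J\|\le|Q|/M+\lambda\le2\lambda.$$
Let $\delta_0$ and $\mathbf 1_Q$ be the indicator vectors of $\{0\}$ and $Q$. The probability that the walk lies in $Q$ at given times $t_1<\dots<t_k$ is
$$\delta_0^\top\mathsf T^{t_1}(\Pi\mathsf T^{t_2-t_1}\Pi)\cdots(\Pi\mathsf T^{t_k-t_{k-1}}\Pi)\mathbf 1_Q\le\sqrt M\,(2\lambda)^{k-1}.$$
Take $k=c/2$. There are at most $2^c$ choices of times. Also $M\le2^c$ and $k-1\ge c/4$. The probability of at least $c/2$ visits in $c$ steps is thus at most $2^{3c/2}(2\lambda)^{c/4}$.

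The sequence $Z_1,\dots,Z_c$ has the law of this walk conditioned on its $c$ indices being distinct. That event has probability $c!/c^c\ge e^{-c}$. Since $2^{3/2}e<8$, the lemma follows. □

## References

Ajtai, M., Komlós, J., and Szemerédi, E. Deterministic simulation in LOGSPACE. In *STOC*, 1987.

Alon, N. and Roichman, Y. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.

Broder, A. Z. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

Cover, T. M. and Hart, P. E. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: a theoretical comparison with implications. In *NIPS*, 2012.

Dembczyński, K., Cheng, W., and Hüllermeier, E. Bayes optimal multilabel classification via probabilistic classifier chains. In *ICML*, 2010.

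Dembczyński, K., Waegeman, W., and Hüllermeier, E. An analysis of chaining in multi-label classification. In *ECAI*, 2012.

Kumar, A., Vembu, S., Menon, A. K., and Elkan, C. Beam search algorithms for multilabel learning. *Machine Learning*, 2013.

Li, C.-L. and Lin, H.-T. Condensed filter tree for cost-sensitive multi-label classification. In *ICML*, 2014.

Meir, R., Procaccia, A. D., and Rosenschein, J. S. Algorithms for strategyproof classification. *Artificial Intelligence*, 2012.

Ng, A. Y. and Jordan, M. I. PEGASUS: a policy search method for large MDPs and POMDPs. In *UAI*, 2000.

Poggi, R. and Read, J. Monte Carlo tree search for classifier chains. arXiv:2611.32118, 2026.

Read, J. and Hollmén, J. Multi-label classification using labels as hidden nodes. arXiv:1503.09022, 2015.

Read, J., Pfahringer, B., Holmes, G., and Frank, E. Classifier chains for multi-label classification. In *ECML PKDD*, 2009.

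Waegeman, W., Dembczyński, K., Jachnik, A., Cheng, W., and Hüllermeier, E. On the Bayes-optimality of F-measure maximizers. *Journal of Machine Learning Research*, 2014.

Zhang, M. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026a.

Zhang, M. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026b.
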